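# Depth Scaling of Masked Jacobians: A Short Proof with One Random Frame

Claude

*Autonomous unpublished manuscript*

## Abstract

The singular values of a deep Jacobian at initialization spread apart exponentially with depth. Haas, Gatine, Cosse and Bouraoui (2026) quantified this effect for Gaussian layers with Bernoulli gates, obtaining explicit Lyapunov exponents and a finite-depth correction to the expected log-singular values. We give a short, self-contained proof of their full theorem. A uniformly random orthonormal frame is fed into the network. The log-volume of its image is a random walk, and it differs from the sum of the top log-singular values by a term that one Cauchy–Binet expansion controls from both sides. This single estimate gives both the exponents and the correction, without ergodic theory, subadditivity or exterior algebra. We also correct a sign misprint in the original statement and show that the remainder is exponentially small in the depth.

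## 1. Introduction

On a region where its activation pattern is constant, a ReLU network has a Jacobian $J_L=(D_LW_L)\cdots(D_1W_1)$, with weight matrices $W_\ell$ and diagonal $0/1$ gates $D_\ell$. For random weights and gates, a few singular directions come to dominate as the depth $L$ grows. The main theorem of Haas et al. (2026, Theorem 5.3) makes this precise in two ways. Each leading singular value $s_{i,L}$ has an almost sure exponential rate $\gamma_i$, and $\mathbb E\log s_{i,L}-L\gamma_i$ converges to a constant that depends on neither the gate probability nor the weight variance. How much machinery do these two facts require?

The original argument treats them separately. For the rates, it invokes an extension to singular matrices of results in Bougerol and Lacroix (1985), and omits the proof of that extension because of its length. For the constant, it cuts the network into two deep blocks and finds the limiting defect of submultiplicativity for their exterior powers. A second-order refinement of Fekete's lemma then turns this defect into an expansion. We know of no other proof of the full statement.

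Our goal is to read both facts off one identity. For a uniformly random $n\times i$ matrix $Q$ with orthonormal columns, write

$$\log(s_{1,L}\cdots s_{i,L})=\log\operatorname{vol}(J_LQ)+Z_L. \tag{1}$$

We show that (i) the first term on the right is a sum of $L$ i.i.d. variables, and (ii) in law, $Z_L$ lies between $0$ and a fixed integrable variable $Z$, which it approaches when the spectrum separates. The rates then follow from the law of large numbers and the Borel–Cantelli lemma. The constant follows from dominated convergence, because the mean of the random walk is exactly linear in $L$.

## 2. Related Works

**Lyapunov exponents of Gaussian products.** Almost sure growth rates for random matrix products go back to Furstenberg and Kesten (1960). Cohen and Newman (1984) and Newman (1986) computed them for Gaussian factors by observing that rotation invariance makes log-lengths and log-volumes random walks. Lemma B.1 is their observation with a gate inserted. Hanin and Nica (2020) studied the image of a fixed vector under Bernoulli-masked products. General ergodic theorems could supply the existence of the rates in our setting, but they do not give the constant term. Here existence comes from the estimate that the constant term needs anyway.

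**Volumes versus singular values.** Hanin and Paouris (2021, Proposition 3.1) compare the two quantities in (1) through a Haar minor, in order to prove concentration for ungated products. The domination of $Z_L$ by $Z$ in Lemma B.2 is their comparison. The convex combination in the proof of that lemma appears in Voit (2017, Lemma 4.2), who also shows that Haar-averaged log-volumes of invertible matrices determine the log-singular values up to a bounded error (his Proposition 2.1). Reddy (2019, Lemma 9) computes the log-moment of a Haar minor from a Gaussian QR factorization and combines it with Borel–Cantelli, and we borrow both steps. These results serve to bound an error, whereas we need the limit of its mean.

**The finite-depth correction.** The correction, and the idea of reaching it by dominated convergence against a Haar minor, are due to Haas et al. (2026, Lemma C.6). Their Haar matrix sits between two deep blocks, which yields only a relation among three unknown expectations. We place it at the input, where one of the two expectations being compared is known exactly. This change, together with the use of one inequality for both halves of the theorem, is what shortens the proof.

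## 3. Overview and Notations

The width $n\ge1$ is fixed. We write $A^{i,i}$ for the upper-left $i\times i$ block of a matrix $A$, and $\psi=\Gamma'/\Gamma$ for the digamma function, which is strictly increasing on $(0,\infty)$. A *frame* is a matrix with orthonormal columns. The symbol $\Omega$ denotes a Haar-distributed $n\times n$ orthogonal matrix.

**Depth scaling.** Section 4 sets up the model and states the theorem (Theorem 4.2).

**Finite-depth estimates.** Section 5 gives two refinements, neither of which is needed for the theorem.

**Proofs.** Appendix A recalls three textbook facts about volumes. Appendix B contains the whole proof of Theorem 4.2, and Appendix C proves the refinements.

## 4. Depth Scaling of Masked Products at Initialization

### 4.1 Terminology and statement

We use the model of Haas et al. (2026). Its gates are conditioned on a minimal rank, since otherwise some gate would eventually vanish.

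**Definition 4.1.** Let $1\le r\le n$, $0<p<1$ and $\sigma>0$.

- A matrix is *$\sigma$-Ginibre* if its entries are i.i.d. $\mathcal N(0,\sigma^2)$. We allow rectangular shapes.
- An *$(r,p)$-gate* is an $n\times n$ diagonal matrix with i.i.d. Bernoulli$(p)$ diagonal entries, conditioned to have rank at least $r$.
- An *$(r,p,\sigma)$-layer* is the product $DW$ of an $(r,p)$-gate $D$ and an independent $n\times n$ $\sigma$-Ginibre matrix $W$.

The rank $T$ of an $(r,p)$-gate has law

$$\mathbb P(T=t)=\frac{\binom nt p^t(1-p)^{n-t}}{\sum_{m=r}^n\binom nm p^m(1-p)^{n-m}},\qquad r\le t\le n.$$

Set $d_0=0$ and, for $1\le i\le r$,

$$\gamma_i=\log(\sqrt2\,\sigma)+\frac12\,\mathbb E\,\psi\!\left(\frac{T-i+1}{2}\right),\qquad d_i=-\mathbb E\log|\det\Omega^{i,i}|.$$

**Theorem 4.2** (Haas et al., 2026, Theorem 5.3 and Remark 5.4, with the sign corrected). *Let $M_\ell=D_\ell W_\ell$, $\ell\ge1$, be i.i.d. $(r,p,\sigma)$-layers, and let $s_{1,L}\ge\dots\ge s_{n,L}$ be the singular values of $J_L=M_L\cdots M_1$. Then $\gamma_1>\dots>\gamma_r$, and almost surely*

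$$\frac1L\log s_{i,L}\xrightarrow{L\to\infty}\begin{cases}\gamma_i&\text{if }i\le r,\\-\infty&\text{if }i>r.\end{cases} \tag{2}$$

*For $1\le i\le r$, the constant $d_i$ is finite and*

$$\mathbb E\left[\frac1L\log s_{i,L}\right]=\gamma_i+\frac{d_i-d_{i-1}}{L}+o\!\left(\frac1L\right). \tag{3}$$

The proof is in Appendix B.

**Remark 4.3 (The sign of the correction).** The original statement prints $d_{i-1}-d_i$ in (3). That version is false for $i=1$ and every $n\ge2$: we have $d_1>0$, while $\mathbb E\log s_{1,L}\ge L\gamma_1$ at every depth (Corollary 5.1). The discrepancy is only a misprint. Appendix C.2 of Haas et al. (2026) arrives at our formula (8) below, whose successive differences give (3).

**Remark 4.4 (Closed form of the correction).** The proof also evaluates the constants:

$$d_i=\frac12\sum_{k=1}^i\left[\psi\!\left(\frac{n-k+1}2\right)-\psi\!\left(\frac k2\right)\right]. \tag{4}$$

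The correction in (3) is therefore positive exactly when $i<(n+1)/2$.

## 5. Applications

Because (1) holds at each depth, it gives bounds that involve no limit.

**Corollary 5.1 (Bounds at every depth).** *In the setting of Theorem 4.2, for all $L\ge1$ and $1\le i\le r$,*

$$-d_{i-1}\le\mathbb E\log s_{i,L}-L\gamma_i\le d_i.$$

It also shows that the expansion (3) contains no further powers of $1/L$.

**Proposition 5.2 (Exponentially small remainder).** *In the setting of Theorem 4.2, there are constants $C,c>0$, independent of $L$, such that for $1\le i\le r$,*

$$\bigl|\mathbb E\log s_{i,L}-L\gamma_i-(d_i-d_{i-1})\bigr|\le Ce^{-cL}.$$

Both statements are proved in Appendix C.

## 6. Discussion and Conclusion

The decomposition (1) explains why the correction does not depend on $p$ or $\sigma$. These parameters set the drift of the random walk. Once the spectrum has separated, the other term only measures the overlap between a random frame and the top right singular subspace, and the law of that overlap depends on $n$ and $i$ alone. Singular gates cause no difficulty, since no layer is ever inverted.

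The Bernoulli law plays no special role. The proof applies unchanged to any i.i.d. diagonal $0/1$ gates that are independent of the weights and whose smallest possible rank is $r\ge1$. It does rely on the rotation invariance of the weights, so it says nothing about Jacobians after training.

## References

Bougerol, P. and Lacroix, J. *Products of Random Matrices with Applications to Schrödinger Operators.* Birkhäuser, 1985.

Cohen, J. E. and Newman, C. M. The stability of large random matrices and their products. *Ann. Probab.* 12, 1984.

Furstenberg, H. and Kesten, H. Products of random matrices. *Ann. Math. Statist.* 31, 1960.

Haas, N., Gatine, F., Cosse, A. M., and Bouraoui, Z. Why deep Jacobian spectra separate: depth-induced scaling and singular-vector alignment. arXiv:2602.12384, 2026.

Hanin, B. and Nica, M. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.* 376, 2020.

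Hanin, B. and Paouris, G. Non-asymptotic results for singular values of Gaussian matrix products. *Geom. Funct. Anal.* 31, 2021. arXiv:2005.08899.

Newman, C. M. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.* 103, 1986.

Reddy, N. K. Equality of Lyapunov and stability exponents for products of isotropic random matrices. *Int. Math. Res. Not.*, 2019. arXiv:1601.02888.

Voit, M. Dispersion and limit theorems for random walks associated with hypergeometric functions of type BC. *J. Theoret. Probab.* 30, 2017. arXiv:1506.04925.

Statement numbers refer to the arXiv versions.

## Appendix A. Recollections on volumes

For a $t\times i$ matrix $A$ with $t\ge i$, put $\operatorname{vol}A=\sqrt{\det(A^\top A)}$. Frames have volume $1$, and zero rows do not affect the volume. We use three standard facts.

- **(V1)** If $U$ is orthogonal and $R$ is $i\times i$, then $\operatorname{vol}(UAR)=\operatorname{vol}(A)\,|\det R|$.
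- **(V2)** *Gram–Schmidt.* The volume of $A$ is the product of the distances from each column to the span of the preceding ones. If it is positive, then $A=PR$ for a unique frame $P$ and upper triangular $R$ with positive diagonal, and $\det R=\operatorname{vol}A$.
- **(V3)** *Cauchy–Binet.* We have $(\operatorname{vol}A)^2=\sum_I(\det A_I)^2$, where $I$ runs over the sets of $i$ rows and $A_I$ is the corresponding submatrix.

For a $t\times i$ $\sigma$-Ginibre matrix $G$, the $k$-th distance in (V2) is the length of a Gaussian vector projected onto an independent subspace of dimension $t-k+1$. It therefore has the law of $\sigma\chi_{t-k+1}$. The variable $\log\chi_m$ is integrable with mean $\log\sqrt2+\frac12\psi(m/2)$. Hence $\log\operatorname{vol}G$ is integrable, and

$$\mathbb E\log\operatorname{vol}G=\sum_{k=1}^i\left[\log(\sqrt2\,\sigma)+\frac12\psi\!\left(\frac{t-k+1}2\right)\right]. \tag{5}$$

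## Appendix B. Proof of Theorem 4.2

Fix $1\le i\le r$. Take $\Omega$ independent of the layers, and let $Q$ be the frame formed by its first $i$ columns. With the conventions $J_0=I_n$ and $s_{n+1,L}=0$, set

$$X_L=\log\operatorname{vol}(J_LQ),\qquad Z=-\log|\det\Omega^{i,i}|,\qquad\lambda_i=\gamma_1+\dots+\gamma_i.$$

### B.1 The two terms of the decomposition

**Lemma B.1.** *The sequence $(X_L)_{L\ge0}$ starts at $0$ and has i.i.d. integrable increments of mean $\lambda_i$.*

*Proof.* We have $X_0=0$ because $Q$ is a frame. Suppose that $X_{L-1}$ is almost surely finite, and condition on $\Omega,M_1,\dots,M_{L-1}$. Write $J_{L-1}Q=PR$ as in (V2). By (V1),

$$X_L-X_{L-1}=\log\operatorname{vol}(D_LW_LP).$$

Since $P$ is now a fixed frame, $W_LP$ is an $n\times i$ $\sigma$-Ginibre matrix independent of $D_L$. The gate keeps $T\ge i$ of its rows. The increment is thus the log-volume of a $T\times i$ $\sigma$-Ginibre matrix, and this law does not depend on the conditioning. Averaging (5) over $T$ shows that it is integrable with mean $\lambda_i$. In particular $X_L$ is almost surely finite, and the induction continues. ∎

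It follows that $J_L$ has rank at least $i$ almost surely, so we may define

$$Z_L=\log(s_{1,L}\cdots s_{i,L})-X_L,\qquad\rho_L=\frac{s_{i+1,L}}{s_{i,L}}\in[0,1].$$

**Lemma B.2.** *The variable $Z$ is integrable, and its mean $d_i$ is given by (4). For each $L$, the variable $Z_L$ has the same law as a variable $Z_L'$ satisfying*

$$e^{-2Z}\le e^{-2Z_L'}\le\min\bigl(1,\;e^{-2Z}+\rho_L^2\bigr). \tag{6}$$

*In particular, $0\le Z_L'\le Z$.*

*Proof.* For the first claim, realize $\Omega$ through the factorization $G=\Omega R$, as in (V2), of an $n\times n$ $\sigma$-Ginibre matrix. This factor is Haar distributed because the law of $G$ is invariant under orthogonal multiplication on the left. The first $i$ columns of $G$ form the matrix $G'=QR^{i,i}$, and $G^{i,i}=\Omega^{i,i}R^{i,i}$. Hence $Z=\log\operatorname{vol}G'-\log\operatorname{vol}G^{i,i}$, and the claim follows from (5) with $t=n$ and $t=i$.

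For the second claim, let $S_L=\operatorname{diag}(s_{1,L},\dots,s_{n,L})$ and define

$$Z_L'=\log(s_{1,L}\cdots s_{i,L})-\log\operatorname{vol}(S_LQ).$$

Condition on the layers and take a singular value decomposition $J_L=US_LV^\top$. Then $\operatorname{vol}(J_LQ)=\operatorname{vol}(S_LV^\top Q)$ by (V1), and $V^\top Q$ has the law of $Q$. So $Z_L$ and $Z_L'$ have the same law. By (V3),

$$e^{-2Z_L'}=\sum_I\left(\frac{\prod_{k\in I}s_{k,L}}{s_{1,L}\cdots s_{i,L}}\right)^{2}(\det Q_I)^2,\qquad\sum_I(\det Q_I)^2=1. \tag{7}$$

The term $I=\{1,\dots,i\}$ equals $e^{-2Z}$. In any other set $I$, the $k$-th smallest element is at least $k$ and the largest is at least $i+1$, so the fraction is at most $\rho_L\le1$. This gives (6). ∎

### B.2 First half: the almost sure limits

The inequalities $\gamma_1>\dots>\gamma_r$ hold because $\psi$ is strictly increasing. By Lemma B.1 and the strong law of large numbers, $X_L/L\to\lambda_i$ almost surely. By Lemma B.2, for every $\varepsilon>0$,

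$$\sum_{L\ge1}\mathbb P(|Z_L|>\varepsilon L)\le\sum_{L\ge1}\mathbb P(Z>\varepsilon L)\le\frac{d_i}{\varepsilon}<\infty.$$

The first Borel–Cantelli lemma, which needs no independence, gives $Z_L/L\to0$ almost surely. Thus $\frac1L\log(s_{1,L}\cdots s_{i,L})\to\lambda_i$ for each $i\le r$. Taking differences in $i$ proves (2) for these indices.

Since $\mathbb P(T=r)>0$, almost surely some gate has rank exactly $r$. From that depth on, $s_{k,L}=0$ for every $k>r$. This completes the proof of (2).

### B.3 Second half: the finite-depth correction

The first half shows that $\rho_L\to0$ almost surely: if $i<r$ then $\gamma_{i+1}<\gamma_i$, and if $i=r$ then $\rho_L$ is eventually zero. By (6), $Z_L'\to Z$ almost surely, with $0\le Z_L'\le Z$. Dominated convergence gives $\mathbb EZ_L=\mathbb EZ_L'\to d_i$. Since $\mathbb EX_L=L\lambda_i$,

$$\mathbb E\log(s_{1,L}\cdots s_{i,L})=L\lambda_i+\mathbb EZ_L=L\lambda_i+d_i+o(1). \tag{8}$$

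Taking differences in $i$ and dividing by $L$ proves (3). ∎

## Appendix C. Proofs of the finite-depth estimates

### C.1 Proof of Corollary 5.1

Lemma B.2 gives $0\le\mathbb EZ_L\le d_i$. Insert this in the first equality of (8) for the indices $i$ and $i-1$, and subtract. ∎

### C.2 Proof of Proposition 5.2

By (8), it is enough to show that $d_i-\mathbb EZ_L$ decays exponentially for each $i\le r$. Write $X_L^{(k)},Z_L^{(k)},Z^{(k)}$ for the variables of Appendix B with $k$ in place of $i$, and set them to $0$ for $k=0$.

We have $\mathbb E\chi_m^\theta<\infty$ for $\theta>-1$ and $m\ge1$. By the proofs of Lemmas B.1 and B.2, the variable $Z^{(k)}$, and the variable $X_1^{(k)}$ given the gate, are in law finite signed sums of variables $\log(\sigma\chi_m)$. By Hölder's inequality, their moment generating functions are finite near $0$.

For $0<\theta\le2$ and $x\ge0$, we have $(1+x^2)^{\theta/2}\le1+x^\theta\le\exp(x^\theta)$. So (6) gives

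$$0\le Z-Z_L'\le\tfrac12\log\bigl(1+\rho_L^2e^{2Z}\bigr)\le\theta^{-1}\rho_L^\theta\,e^{\theta Z}.$$

The variables $\rho_L$ and $Z$ are independent. It therefore suffices to show that $\mathbb E\rho_L^\theta$ decays exponentially for every small enough $\theta>0$.

If $i=r$, then $\rho_L$ vanishes once a gate of rank $r$ has occurred, so $\mathbb E\rho_L^\theta\le\mathbb P(T>r)^L$.

If $i<r$, apply (1) at the indices $i-1$, $i$ and $i+1$. Since $Z_L^{(i)}\ge0$,

$$\log\rho_L\le X_L^{(i+1)}-2X_L^{(i)}+X_L^{(i-1)}+Z_L^{(i+1)}+Z_L^{(i-1)}.$$

Hölder's inequality with five factors, followed by Lemmas B.1 and B.2, yields

$$\bigl(\mathbb E\rho_L^\theta\bigr)^5\le\varphi(5\theta)^L\;\mathbb E\bigl[e^{5\theta Z^{(i+1)}}\bigr]\,\mathbb E\bigl[e^{5\theta Z^{(i-1)}}\bigr],$$

where

$$\varphi(u)=\mathbb E\bigl[e^{uX_1^{(i+1)}}\bigr]\,\mathbb E\bigl[e^{-2uX_1^{(i)}}\bigr]\,\mathbb E\bigl[e^{uX_1^{(i-1)}}\bigr].$$

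Finally, $\varphi(0)=1$ and $\varphi'(0)=\gamma_{i+1}-\gamma_i<0$, so $\varphi(5\theta)<1$ for all small $\theta>0$. ∎
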